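# The Noise Collector beyond the square-root bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Noise Collector recovers the support of an $M$-sparse vector in $\mathbb R^K$ from $N$ noisy measurements by one $\ell_1$-minimization, without knowing the noise level. For $K\ge2N$, its incoherence hypothesis confines $M$ to $O(\sqrt N)$. We construct a collector with $O(K\ln K)$ columns that reaches $M$ of order $N/\ln K$. The measurement matrix needs only unit columns and a lower bound on the singular values of its submatrices with $O(M)$ columns. For each signal and any level of isotropic noise, with high probability, there are no false discoveries and every source above an explicit threshold is found.

We then bound the room for improvement. For a matrix with uniformly random columns, every collector that recovers all sign patterns of sparsity $3\sqrt N$ needs $\Omega(K/(N^2\ln K))$ columns. For every matrix with $K\ge2N$ unit columns, any method that avoids false discoveries under Gaussian noise of level $\sigma$ misses some source of amplitude $\Omega(\sigma M/\sqrt{N\ln N})$. For $K\ge N^3$ and $M\ge\sqrt N$, our threshold has the optimal order in the worst case over admissible matrices.

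---

Consider the data
$$b=\mathcal A\rho+e\in\mathbb R^N,\tag{1}$$
where $\mathcal A$ has $K\ge 2N$ columns $a_1,\dots,a_K$ of unit length, $\rho$ has at most $M$ nonzero entries, and $e$ is noise. We call the indices pixels and the nonzero entries sources. Moscoso, Novikov, Papanicolaou and Tsogka [1] estimate the support of $\rho$ by that of $\hat\rho$, where
$$(\hat\rho,\hat\eta)\in\arg\min\big\{\tau\|\rho'\|_1+\|\eta\|_1:\ \mathcal A\rho'+\mathcal C\eta=b\big\}.\tag{2}$$
Their Noise Collector $\mathcal C$ has $\Sigma=N^\beta$ independent random columns. Assuming $|\langle a_i,a_j\rangle|\le 1/(3M)$, they show that with high probability there are no false discoveries at any noise level, and that the support is exact when the noise is weak.

By the Welch bound, this assumption forces $M\le\sqrt{2N}/3$. Without noise, $\ell_1$-minimization can reach sparsity of order $N/\ln(K/N)$. We ask whether a better collector can close this gap, and at what price in columns and in noise tolerance.

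**Main Results.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants that may change between occurrences. We replace incoherence by
$$\|\mathcal Au\|\ge\tfrac12\|u\|\quad\text{whenever $u$ has at most $c_1M$ nonzero entries},\tag{3}$$
where $c_1$ is an absolute constant. Let $\mu\ge8\sqrt{\ln K/N}$ be any upper bound on $\max_{i\ne j}|\langle a_i,a_j\rangle|$. It need not be small. Set
$$\theta=\ln K+\sqrt{\ln K}\,\min(M\mu,\sqrt M).\tag{4}$$

Draw $G\in\mathbb R^{N\times2N}$ and $D_1,\dots,D_K\in\mathbb R^{N\times m}$ with independent $\mathcal N(0,1/N)$ entries. We call the columns $d_{il}$ of $D_i$ the *tags* of pixel $i$. The *Tagged Noise Collector* is
$$\mathcal C=\Big[\,G\ \Big|\ \frac{a_i\pm\delta d_{il}}{\tau+\gamma\delta},\ \ i\le K,\ l\le m\,\Big],\tag{5}$$
with $m=\lceil c_3\ln K\rceil$, $\tau=c_0\sqrt m$ and $\delta=c_4\ln K/\theta$. It has $2N+2mK$ columns. It depends on $\mathcal A$ and the bound $M$, but not on the noise level or the amplitudes.

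**Theorem 1 (Zero false discoveries):** There are absolute constants $c_0,c_1,\gamma>0$, and for each $\kappa>0$ constants $c_2,\dots,c_5>0$, with the following property. Suppose (3) holds and $1\le M\le c_2N/\ln K$. Fix an $M$-sparse $\rho$ and any $\sigma>0$. Let $e$ be uniform on the sphere of radius $\sigma\sqrt N$ and independent of the collector (5). Then, with probability at least $1-K^{-\kappa}$ over the collector and the noise, every minimizer of (2) satisfies $\operatorname{supp}\hat\rho\subseteq\operatorname{supp}\rho$.

The signal may depend on $\mathcal A$, and its nonzero entries may be arbitrarily weak. Gaussian noise is covered by conditioning on its length.

**Theorem 2 (Exact support recovery):** Under the assumptions of Theorem 1, with the same probability, every minimizer also satisfies $\|\hat\rho-\rho\|_\infty\le c_5\theta\sigma$. In particular, if all nonzero entries of $\rho$ exceed $c_5\theta\sigma$ in magnitude, then $\operatorname{sign}\hat\rho=\operatorname{sign}\rho$.

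The next theorem shows that the nearly linear growth of (5) with the number of pixels cannot be avoided.

**Theorem 3 (Number of columns):** Let $3\sqrt N\le M<N$, and let the columns of $\mathcal A$ be independent and uniform on the unit sphere. With probability at least $1-Ce^{-cK}$, the matrix $\mathcal A$ has the following property. Take any $\tau>0$ and any collector with
$$\Sigma\le \frac{cK}{N^2\ln K}$$
columns of arbitrary lengths. The collector may be random and may depend on $\mathcal A$, but not on $e$. Then there is an $M$-sparse sign pattern such that, for every $\rho$ with these signs and every level of the noise in Theorem 1, the probability that some minimizer of (2) has $\operatorname{sign}\hat\rho=\operatorname{sign}\rho$ is at most $4/5$.

The same conclusion holds for any given weight and random collector that are independent of $\mathcal A$, whatever the size of the collector.

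The last sentence applies to the collector of [1], so its square-root restriction is real.

Our final result concerns all methods. Let $e\sim\mathcal N(0,\sigma^2I)$. A possibly randomized method returning a set $\hat S$ is *safe* if $\mathbb P(\hat S\subseteq\operatorname{supp}\rho)\ge0.9$ for every $M$-sparse $\rho$ and every $\sigma$. It *misses* source $j$ of $\rho$ if $\mathbb P(j\in\hat S)\le1/4$.

**Theorem 4 (Noise tolerance):**

(i) Let $\mathcal A$ be any matrix with $K\ge2N$ unit columns, $N\ge2$ and $1\le M\le N$. Every safe method misses a source of amplitude at least $c\sigma M/\sqrt{N\ln N}$ in some $M$-sparse signal. This holds even if $\sigma$ is known.

(ii) Let $K\ge N^3$, $\sqrt N\le M\le cN/\ln K$ and $\mu\ge8\sqrt{\ln K/N}$. There is a matrix with unit columns and coherence at most $\mu$, satisfying (3), for which every safe method misses the only source of a $1$-sparse signal of amplitude at least $c\theta\sigma$.

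**Motivation.** The attraction of (2) is that the support is read directly from the solution of one linear program, with no threshold and no estimate of $\sigma$. For the Lasso, reading off the support in this way essentially requires the irrepresentable condition [2, 3]. The usual remedies are reweighting [4], thresholding [5, 6] and nonconvex penalties [7]. Lasso-Zero [8] combines noise dictionaries with thresholding, and the square-root Lasso [9] removes the need to know $\sigma$.

We do not claim that the rate in Theorem 2 is beyond a thresholded square-root Lasso. What is new is that the minimizer of (2) itself attains it, with a collector of nearly linear size, and that neither the rate nor the size can be improved beyond the limits in Theorems 3 and 4.

Columns of the form $a_i\pm\delta d$ appear in the Gaussian mirrors of Xing, Zhao and Liu [10]. They fit one pair at a time and threshold a statistic resembling (7) below, in order to control the false discovery rate. Here each pixel has many pairs, and the linear program does the thresholding. The proof of Theorem 3 joins a symmetry argument of the kind used for the Lasso in [3] to the counting of polynomial sign patterns [11].

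The closest lower bound to Theorem 4(i) is due to Chen, Li, Tian and Zhu [12]. They show that near-ideal $\ell_\infty$ recovery needs order $M^2$ measurements when both the signal and the noise may depend on the matrix. They ask whether this can be circumvented in intermediate models, and for independent noise they do so with adaptive measurements. Theorem 4(i) shows that, for every fixed matrix, the quadratic requirement survives independent Gaussian noise up to logarithms. Its Fourier construction is related to those used for estimating a null distribution [13]. Part (ii) adapts the mixture arguments of [14, 15] to a fixed matrix.

## The Tagged Noise Collector

In [1] the collector is designed to be nearly orthogonal to the columns of $\mathcal A$. We do the opposite. The vector $a_i$ is the midpoint of $a_i\pm\delta d_{il}$, and it is slightly cheaper to use than either of them. On the other hand, a tagged copy absorbs a little noise. The program therefore uses the copies until the noise along the tags of pixel $i$ is exhausted, and only then uses $a_i$.

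To make this precise, define
$$L(r)=\min\{\|\zeta\|_1:G\zeta=r\},\qquad \omega(x,y)=\tau\max(|x|,\|y\|_1/\delta)+\gamma\|y\|_1,$$
and let $D=[D_1|\cdots|D_K]$.

**Lemma 1:** The value $\Phi(b)$ of (2) equals the minimum, over $x_i\in\mathbb R$ and $y_i\in\mathbb R^m$, of
$$\sum_i\omega(x_i,y_i)+L(b-\mathcal Ax-Dy).\tag{6}$$
Every minimizer of (2) gives a minimizer $(x,y)$ of (6) with
$$\hat\rho_i=\operatorname{sign}(x_i)\,\big(|x_i|-\|y_i\|_1/\delta\big)_+.\tag{7}$$

Thus $\hat\rho$ is a soft thresholding of $x$, at levels that the program chooses itself. The remaining lemmas show that these levels are of order $m\sigma/\delta$, and that $x$ is accurate on that scale.

By homogeneity we take $\sigma=1$. In Lemmas 2–4 we assume (3), $m\ge\ln K$, $Mm\le cN$ and $0<\delta\le1$. "With high probability" means with probability at least $1-CK^2e^{-cm}$. Write
$$h=x-\rho,\qquad w_i=(h_i,y_i),\qquad \|w\|_*=\sum_i\|w_i\|,\qquad r=b-\mathcal Ax-Dy=G\zeta,$$
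where $\zeta$ is the part of $\hat\eta$ that multiplies $G$.

**Lemma 2 (Global error):** For suitable absolute constants $c_0\ge1$, $c_1$ and $\alpha\in(0,1)$, with high probability $\Phi(b)\ge\tau\|\rho\|_1+\alpha N$, and every minimizer satisfies
$$\|w\|_*\le CM\sqrt m,\qquad\|w\|\le C\sqrt{Mm},\qquad\|r\|+\|\zeta\|\le C\sqrt N,\qquad\|\zeta\|_1\ge\alpha N.$$

**Lemma 3 (The tags measure the noise):** Let $\gamma=\alpha/128$. With high probability, for every minimizer, $\hat\rho_j\ne0$ implies $cm\le\|y_j\|_1\le Cm$.

**Lemma 4 (The residual):** With high probability, for every minimizer, $\hat\rho_j\neq0$ implies $|\langle a_j,r\rangle|\le Cm$.

Lemma 4 would be immediate for a Euclidean loss. The norm $L$ is polyhedral, so a separate argument is needed.

## Application to imaging

Consider compressive imaging with independent, uniformly random unit columns, and let $3\sqrt N\le M\le cN/\ln K$. With probability tending to one, (3) holds and we may take $\mu=8\sqrt{\ln K/N}$. The results then compare as follows, up to constant factors.

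| | Tagged Noise Collector | Limit |
|---|---|---|
| Largest sparsity | $N/\ln K$ | $N/\ln(K/N)$, any collector |
| Number of columns | $K\ln K$ | $K/(N^2\ln K)$, any collector |
| Detection threshold | $\sigma M\ln K/\sqrt N$ | $\sigma M/\sqrt{N\ln N}$, any safe method |

The first limit is classical. If (2) can recover every $M$-sparse sign pattern, its dual solutions certify that every $M$-sparse vector is a minimal $\ell_1$ solution for its own noiseless data. This forces $M\ln(K/M)\le CN$ [16, Theorem 10.11].

Remark 1: The two bounds on the number of columns differ by a factor $N^2\ln^2K$, and the lower one is informative only when $K$ exceeds about $N^3$. In the range above, they show that the minimal size is $K^{1+o(1)}$ when $\ln K/\ln N\to\infty$. We do not claim that $\theta$ is optimal for $M<\sqrt N$.

Remark 2: Multiplication by (5) costs $O(NK\ln K)$ operations and does not have the FFT acceleration of [1]. We treat real matrices, do not optimize constants, and report no numerical tests. Condition (3) excludes super-resolution on very fine grids.

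## Proofs

We use three known tools.

**(T1)** (Schechtman [17].) If $F$ is $\Lambda$-Lipschitz on $\mathbb R^N$, $U$ is a uniformly random orthogonal matrix and $\|u\|=\|u'\|$, then
$$\mathbb P\big(|F(Uu)-F(Uu')|>t\Lambda\|u-u'\|/\sqrt N\big)\le2e^{-ct^2}.$$
Indeed, given $U(u+u')$, the difference is an odd Lipschitz function of $U(u-u')$, which is uniform on a sphere. Lévy's concentration inequality applies.

**(T2)** (Maurey's sampling argument.) Let $B=[B_1|B_2|\cdots]$ with $\|B_i\|\le b_0$. If $\|Bw\|\ge\phi\|w\|$ whenever $w$ has at most $k$ nonzero blocks, then for all $w$,
$$\phi\|w\|\le\|Bw\|+b_0\|w\|_*/\sqrt k.$$
To see this, choose block $i$ with probability $\|w_i\|/\|w\|_*$ and rescale it to length $\|w\|_*$. The average $W$ of $k$ independent choices has mean $w$, so $\phi^2\|w\|^2\le\mathbb E\|BW\|^2\le\|Bw\|^2+b_0^2\|w\|_*^2/k$.

**(T3)** (Talagrand; see [18, Sections 8.5–8.6].) Suppose $0\in T\subset\mathbb R^N$ and the subgaussian norm of $X_v-X_{v'}$ is at most $\|v-v'\|$. Let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-t^2}$,
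$$\sup_{v\in T}|X_v-X_0|\le C\Big(\mathbb E\sup_{v\in T}\langle g,v\rangle+t\operatorname{diam}T\Big).$$

The standard bounds for Gaussian singular values and for the sphere [18], with union bounds, give the following events with high probability.

(a) The singular values of $G$ lie in $[1/3,3]$. Every $cN$ columns of $G$ have smallest singular value at least $1/2$.

(b) For every set $T$ of at most $c_1M$ pixels, $D_T=[D_i]_{i\in T}$ has norm at most $3/2$. Its projection onto $\{a_i:i\in T\}^\perp$ has smallest singular value at least $1/2$.

(c) Let $P_j$ be the orthogonal projection onto the range of $D_j$. For all $i,j$,
$$\|D_i^{\mathsf T}a_j\|\le2\sqrt{m/N},\qquad|\langle a_j,e\rangle|\le\sqrt m,\qquad\tfrac12\sqrt m\le\|P_je\|\le2\sqrt m.$$

**Proof of Lemma 1:** Let $(\tau+\gamma\delta)\xi_{il}^\pm$ be the coefficients of the tagged columns. Put
$$x_i=\rho_i'+\sum_l(\xi^+_{il}+\xi^-_{il}),\qquad y_{il}=\delta(\xi^+_{il}-\xi^-_{il}),\qquad n_i=\sum_l(|\xi^+_{il}|+|\xi^-_{il}|).$$
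Pixel $i$ contributes $x_ia_i+D_iy_i$ to the data, at cost $\tau(|\rho_i'|+n_i)+\gamma\delta n_i$. Since $n_i\ge\|y_i\|_1/\delta$ and $|x_i-\rho_i'|\le n_i$, this cost is at least $\omega(x_i,y_i)$. Equality forces $n_i=\|y_i\|_1/\delta$ and (7). Equality is attainable, because with this value of $n_i$ the sum $\sum_l(\xi^+_{il}+\xi^-_{il})$ can take any value in $[-n_i,n_i]$. $\square$

**Proof of Lemma 2:** *The norm $L$.* By (a), $L(u)\le5\sqrt N\|u\|$. Let $\bar L$ be the mean of $L$ on the unit sphere. The unit ball of $L$ is covered by the $\binom{2N}{N}$ cross-polytopes spanned by $N$ columns of $G$, so its volume is at most $24^N/N!$. Polar coordinates and Jensen's inequality give $\bar L\ge c\sqrt N$.

Replacing $G$ by $UG$ preserves its law, the event (a) and $\bar L$. We may therefore regard $L$ as a fixed norm in uniformly random position, independent of $(e,D)$. Let $Z(u)=L(u)-\bar L\|u\|$. For nonzero $u,u'$, put $u''=u'\|u\|/\|u'\|$. Then $\|u-u''\|\le2\|u-u'\|$, and
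$$Z(u'')-Z(u')=(\|u\|-\|u'\|)\,Z(u'/\|u'\|).$$
By (T1) and Lévy's inequality, $Z(u)-Z(u')$ has subgaussian norm at most $C\|u-u'\|$. In particular, $L(e)\ge2\alpha N$ with high probability, for an absolute $\alpha\in(0,1)$.

*The loss.* Let $B_i=[a_i|D_i]$, so that $\|B_i\|\le2$, and put $v=Bw=e-r$. Fix $R>0$. The set $\{Bw:\|w\|_*\le R\}$ has diameter at most $4R$ and Gaussian width at most $CR\sqrt m$. By (T3), with high probability $|Z(e-v)-Z(e)|\le CR\sqrt m$ throughout this set.

By (b) and (c), we also have $|\langle e,v\rangle|\le4R\sqrt m$ there. Moreover,
$$\|e-v\|\ge\sqrt{N+\|v\|^2}-2|\langle e,v\rangle|/\sqrt N.$$
With $\psi(t)=\min(t^2,\sqrt N\,t)$, it follows that
$$L(e-v)-L(e)\ge c\,\psi(\|v\|)-CR\sqrt m\qquad\text{for }\|w\|_*\le R.\tag{8}$$
Choose $c_0\ge1$ so that the last term is at most $\tau R/8$.

*The penalty.* If $w$ has at most $c_1M$ nonzero blocks, then (b) gives $\|y\|\le2\|v\|$. Hence $\|\mathcal Ah\|\le4\|v\|$, and (3) gives $\|w\|\le9\|v\|$. With $c_1=108^2$, (T2) yields, for all $w$,
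$$\|w\|\le9\|v\|+\|w\|_*/(6\sqrt M).\tag{9}$$
Since $\delta\le1$, we have $\omega(h_i,y_i)\ge\tau\|w_i\|/2$ off the support of $\rho$. On the support, $\omega(x_i,y_i)-\tau|\rho_i|\ge-\tau\|w_i\|$. Therefore
$$\sum_i\omega(x_i,y_i)-\tau\|\rho\|_1\ge\frac\tau2\|w\|_*-\frac32\tau\sqrt M\|w\|\ge\frac\tau4\|w\|_*-14\tau\sqrt M\|v\|.$$

*Conclusion.* Let $J(w)$ be the objective (6) minus its value at $w=0$. As $Mm/N$ is small, half of the first term in (8) exceeds $14\tau\sqrt M\|v\|-C_1\tau^2M$, for an absolute $C_1$. Thus, for $\|w\|_*\le R$,
$$J(w)\ge\frac\tau4\|w\|_*-\frac\tau8R-C_1\tau^2M+c\,\psi(\|v\|).$$
Take $R=16C_1\tau M$. Then $J>0$ when $\|w\|_*=R$. Since $J$ is convex and $J(0)=0$, every minimizer has $\|w\|_*<R$. It also has $\psi(\|v\|)\le CMm$, so $\|v\|\le C\sqrt{Mm}$, and (9) bounds $\|w\|$.

Next, $\min J\ge-CMm$, and (8) gives $\|\zeta\|_1=L(r)\ge L(e)-CMm$. These prove the two lower bounds. Finally, $\|r\|\le2\sqrt N$, and (T2) applied to $G$ gives $\|\zeta\|\le2\|r\|+CL(r)/\sqrt N\le C\sqrt N$. $\square$

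**Proof of Lemma 3:** Fix $j$. Let $F(u)$ be the value of (2) for the data $\mathcal A\rho+u$, with the tagged columns of pixel $j$ deleted. This function is convex and independent of $(e,D_j)$. On (a) it is $5\sqrt N$-Lipschitz. Since $F(0)\le\tau\|\rho\|_1$ and $F(e)\ge\Phi(b)$, on the event of Lemma 2 we have
$$F(e)-F(0)\ge\alpha N.\tag{10}$$

For $q$ in the range of $D_j$, put $f(q)=F(e-q)-F(e)$. If $\hat\rho_j\ne0$, then by (7) the penalty of pixel $j$ equals $\tau|x_j|+\gamma\|y_j\|_1$ near the minimizer. A local minimum of a convex function is global, so
$$y_j\ \text{ minimizes }\ y\mapsto f(D_jy)+\gamma\|y\|_1.\tag{11}$$

The law of $(e,D_j)$ is rotation invariant. Let $q$ be any vector that rotates with this pair, and set $\lambda=\|e-q\|/\|e\|$. Then $\|e-q-\lambda e\|\le2\|q\|$. Condition on $F$ and on the orbit of the pair. By (T1),
$$|F(e-q)-F(\lambda e)|\le\alpha\|q\|^2/12\tag{12}$$
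with probability at least $1-2e^{-c\|q\|^2}$.

*Upper bound.* Suppose $q$ is in the range of $D_j$ and $8\sqrt m\le\|q\|\le\sqrt N$. By (c), $2|\langle e,q\rangle|\le\|q\|^2/2$. Hence
$$\frac{\|q\|^2}{6N}\le\lambda-1\le\frac{3\|q\|^2}{4N}.$$
Convexity, (10), the Lipschitz bound and (12) then give
$$\alpha\|q\|^2/12\le f(q)\le5\|q\|^2.\tag{13}$$

Put $\varepsilon=\alpha/1000$ and $R_0=C_2\sqrt m$. In the range of $D_j$, take an $\varepsilon R_0$-net of the sphere of radius $R_0$ and a $2R_0$-net of the sphere of radius $4R_0$. Fix their coordinates in the Gram–Schmidt basis of $D_j$, so that they rotate with it. They have at most $C^m$ points. For a large absolute $C_2$, with high probability (13) holds at all of these points.

The convex hull of the second net contains the ball of radius $2R_0$, so $f\le80R_0^2$ on that ball. If $\|q\|=R_0$, a nearest point of the first net can be written as $q'=(1-\varepsilon)q+\varepsilon q''$ with $\|q''\|\le2R_0$. Thus
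$$(1-\varepsilon)f(q)\ge f(q')-\varepsilon f(q'')\ge(\alpha/12-80\varepsilon)R_0^2>0.$$
Since $f$ is convex and $f(0)=0$, it is positive whenever $\|q\|\ge R_0$. By (11) and (b), $\|y_j\|\le2C_2\sqrt m$. Hence $\|y_j\|_1\le2C_2m$.

*Lower bound.* Apply (12) to $q=P_je$, for which $1-\lambda\ge\|q\|^2/(2N)$. Convexity and (10) give $F(\lambda e)-F(e)\le-\alpha\|q\|^2/2$. Therefore, with high probability,
$$f(q)\le-\alpha\|q\|^2/4\le-\alpha m/16.$$
By (b) and (c), $q=D_jy$ with $\|y\|_1\le4m$. Since $\gamma=\alpha/128$, comparison in (11) gives $f(D_jy_j)\le-\alpha m/32$.

Let $z$ be a subgradient of $F$ at $e$, chosen independently of $D_j$, and put $\xi=D_j^{\mathsf T}z$. Given $z$, the coordinates of $\xi$ are independent centered Gaussians of variance at most $25$. For every $T>0$,
$$\frac{\alpha m}{32}\le\langle\xi,y_j\rangle\le T\|y_j\|_1+2C_2\sqrt m\,\operatorname{dist}(\xi,[-T,T]^m).$$
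For a large absolute $T$, the last term has mean at most $\alpha m/128$. By Gaussian concentration it is at most $\alpha m/64$ with high probability. Thus $\|y_j\|_1\ge\alpha m/(64T)$. A union bound over $j$ completes the proof. $\square$

**Proof of Lemma 4:** We first show that, almost surely, all minimizers have the same $\zeta$. Call $\pm a_i/\tau$ and the signed columns of $\mathcal C$ *atoms*. By linear programming duality, the atoms used by all minimizers lie on one hyperplane $\langle\cdot,z\rangle=1$.

Suppose two minimizers differed in the coefficient of a column $g_l$ of $G$. Subtracting them would express $g_l$ or $-g_l$ as an affine combination of other atoms on this hyperplane. But the atoms other than $\pm g_l$ span only finitely many proper affine subspaces, and these are independent of $g_l$. So this event has probability zero.

Now fix $j,l$ and signs $s,s'$. Put $p=sa_j/\tau$, $q=s'g_l$ and $n=p-q$. Relax (2) by giving $p$ and $q$ real coefficients $t_1,t_2$, with the linear cost $t_1+t_2$. Since
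$$t_1p+t_2q=(t_1+t_2)q+t_1n,$$
the direction $n$ is then free of cost. Eliminating it, we see that the relaxed program depends on the other columns $G_{-l}$ of $G$ only through their projection onto $n^\perp$.

Let $\zeta'$ be the coefficients of $G_{-l}$ in a measurably chosen solution of this projected program, or zero if there is none. Given $e$, $D$, $g_l$ and that projection, $G_{-l}^{\mathsf T}n$ has law $\mathcal N(0,\|n\|^2I/N)$. With high probability, for all $j,l,s,s'$,
$$|\langle n,G_{-l}\zeta'\rangle|\le\sqrt{m/N}\,\|n\|\,\|\zeta'\|.\tag{14}$$

Suppose a minimizer of (2) has $s\hat\rho_j>0$ and $s'\zeta_l>0$. It is a local, hence global, minimizer of the relaxation. Nearby points on the segment towards any other relaxed solution also minimize (2). Uniqueness of $\zeta$ therefore gives $\zeta'=\zeta_{-l}$. Using $\|g_l\|\le3$, $\|n\|\le4$, (14) and Lemma 2, we obtain
$$|\langle a_j,r\rangle|/\tau\le C\sqrt m+12|\zeta_l|+|\langle g_l,r\rangle|\qquad\text{whenever }\zeta_l\ne0.$$
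By Lemma 2 and (a),
$$\sum_l|\zeta_l|\big(|\zeta_l|+|\langle g_l,r\rangle|\big)\le CN,\qquad\sum_l|\zeta_l|\ge\alpha N.$$
So some $l$ with $\zeta_l\ne0$ has $|\zeta_l|+|\langle g_l,r\rangle|\le C$. This gives $|\langle a_j,r\rangle|\le C\tau\sqrt m\le Cm$. $\square$

**Proof of Theorem 1:** Choose $c_3\ge1$ so that the lemmas hold simultaneously for any $M+1$ given signals with probability at least $1-K^{-\kappa}$. Then choose $c_2$ so that $Mm/N$ is small enough.

Suppose $\hat\rho_j\ne0$. Take the inner product of $\mathcal Ah+Dy=e-r$ with $a_j$. By (c) and Lemmas 2 and 4,
$$|h_j|\le Cm+\big(\mu+2\sqrt{m/N}\big)\,CM\sqrt m.$$
Also $|h_j|\le\|w\|\le C\sqrt{Mm}$. Together these give $|h_j|\le C_\kappa\theta$, where $C_\kappa$ does not depend on $\delta\in(0,1]$.

If $\rho_j=0$, then (7) and Lemma 3 give
$$C_\kappa\theta\ge|x_j|>\|y_j\|_1/\delta\ge c\theta/c_4.$$
This is impossible for $c_4=\min(1,c/C_\kappa)$. Note that this choice also ensures $\delta\le1$. $\square$

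**Proof of Theorem 2:** By the preceding proof, (7) and Lemma 3, for a suitable $c_5$,
$$\hat\rho_j\ne0\quad\Longrightarrow\quad|\hat\rho_j-\rho_j|\le|h_j|+\|y_j\|_1/\delta\le c_5\theta.\tag{15}$$
It remains to treat pixels with $|\rho_j|>c_5\theta$.

Let $s=\operatorname{sign}\rho_j$. Add $st$ to $\rho_j$, and call the new data $b'=b+sta_j$. For a sufficiently large deterministic $t$, Lemma 2 and (7) show that every minimizer $\hat\rho'$ for $b'$ has $\hat\rho'_j\ne0$. Then (15) gives
$$|\hat\rho'_j-st-\rho_j|\le c_5\theta,\tag{16}$$
and in particular $s\hat\rho_j'>t$.

Subtracting $st$ from this entry shows that $\Phi(b)\le\Phi(b')-\tau t$. Consequently, adding $st$ to entry $j$ of any minimizer for $b$ produces a minimizer for $b'$. Now (16) gives $|\hat\rho_j-\rho_j|\le c_5\theta$. We have used the lemmas for at most $M+1$ signals. $\square$

**Proof of Theorem 3:** Rescale $\mathcal C$ so that $\tau=1$, and let $S=\{1,\dots,M\}$. For $j>M$ we may generate the columns as
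$$a_j=\mathcal A_Su_j+\epsilon_ja_j^\perp,$$
where $a_j^\perp$ is orthogonal to the range of $\mathcal A_S$, and the $\epsilon_j$ are fair signs independent of each other and of $\mathcal A_S$, $(u_j)$ and $(a_j^\perp)$. Put $s_j=\operatorname{sign}u_j$ and $\mathcal J=\{j>M:\|u_j\|_1>1\}$.

*The set $\mathcal J$ is large.* The coordinates of $u_j$ are $\langle v_i,a_j\rangle$, where $(v_i)$ is the basis dual to $(a_i)_{i\in S}$. Each $\|v_i\|\ge1$. Given $\mathcal A_S$, the variable $X=\|u_j\|_1$ therefore satisfies
$$\mathbb EX\ge\sqrt{\frac2{\pi N}}\sum_i\|v_i\|>2,\qquad\mathbb EX^2\le\frac1N\Big(\sum_i\|v_i\|\Big)^2\le\frac\pi2(\mathbb EX)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(X>1)\ge1/7$. Hence $|\mathcal J|\ge K/20$ with probability at least $1-e^{-cK}$. Condition on everything except the signs $\epsilon_j$.

*A successful collector must predict these signs.* Let
$$Q_j=\{z:\mathcal A_S^{\mathsf T}z=s_j,\ \|\mathcal C^{\mathsf T}z\|_\infty\le1\}.$$
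Suppose $\rho$ and a minimizer of (2) are both supported on $S$ with signs $s_j$. Duality gives $z\in Q_j$ with $\|\mathcal A^{\mathsf T}z\|_\infty\le1$ and $\langle b,z\rangle=\|\hat\rho\|_1+\|\hat\eta\|_1$. This $z$ maximizes $\langle b,\cdot\rangle$ over $Q_j$. Since $\langle\mathcal A\rho,\cdot\rangle$ is constant on $Q_j$, it also maximizes $\langle e,\cdot\rangle$.

For fixed $\mathcal C$ and almost every direction of $e$, such a maximizer is unique when it exists. Call it $z_j$. It depends neither on the amplitudes nor on the noise level. Since $\langle a_j,z_j\rangle=\|u_j\|_1+\epsilon_j\langle a_j^\perp,z_j\rangle\le1$, success for $j\in\mathcal J$ requires
$$\epsilon_j\langle a_j^\perp,z_j\rangle<0.\tag{17}$$

*Counting the predictions.* Call a set $I$ of $N-M$ signed columns of $\mathcal C$ an *optimal basis* for $j$ if three conditions hold:

- The matrix $[\mathcal A_S|\mathcal C_I]$ is invertible.
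- The solution of $\mathcal A_S^{\mathsf T}z=s_j$, $\mathcal C_I^{\mathsf T}z=\mathbf 1$ lies in $Q_j$.
- The expansion of $e$ in this basis has nonnegative coefficients on $I$.

A unique maximizer always arises from an optimal basis. Let $f_j(\mathcal C,e)$ be the sign of $\langle a_j^\perp,z\rangle$ for the first optimal basis in a fixed order, or zero if there is none.

By Cramer's rule, the vector $(f_j)_{j\in\mathcal J}$ is determined by the signs of at most
$$K(2\Sigma)^N(2\Sigma+N+2)\le K^{3N}$$
polynomials of degree at most $N$ in the $N(\Sigma+1)$ entries of $(\mathcal C,e)$. These polynomials do not involve the $\epsilon_j$. By Warren's theorem in the form given in [11], $n\ge k$ polynomials of degree at most $d$ in $k$ variables take at most $(8\mathrm e\,dn/k)^k$ sign patterns in $\{-1,0,1\}^n$. So $(f_j)$ takes at most $\exp(CN^2\Sigma\ln K)$ values.

For each value, Hoeffding's inequality shows that $\epsilon_jf_j<0$ holds for more than $3/4$ of $\mathcal J$ with probability at most $e^{-|\mathcal J|/8}$. If $N^2\Sigma\ln K\le cK$, a union bound excludes this for all $(\mathcal C,e)$ at once, except with probability $e^{-cK}$. Averaging over $e$ and over any randomness in $\mathcal C$, we find $j\in\mathcal J$ for which (17) has probability at most $3/4$.

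If the collector is independent of $\mathcal A$, apply Hoeffding's inequality for each fixed $(\mathcal C,e)$, without the union bound. By Fubini's theorem and Markov's inequality, for all $\mathcal A$ outside a set of probability $Ce^{-cK}$, the exceptional pairs $(\mathcal C,e)$ have probability at most $1/20$. Averaging now gives $4/5$. $\square$

**Proof of Theorem 4(i):** Take $\sigma=1$. Let $\Pi$ be the orthogonal projection onto the kernel of the first $2N$ columns. Its trace is at least $N$, so $\Pi_{jj}\ge1/2$ for some $j$. Column $j$ of $\Pi$, divided by $\Pi_{jj}$, is a null vector with $j$-th entry $1$ and squared length at most $2$. Hence
$$a_j=\sum_{i\ne j}u_ia_i,\qquad\|u\|_1\le\sqrt{2N}.$$
We imitate a source at $j$ by a few random sources elsewhere.

Let $\Omega\ge1$. The odd $4\Omega$-periodic triangle wave that equals $\xi$ on $[-\Omega,\Omega]$ is
$$T(\xi)=\frac{8\Omega}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi\xi}{2\Omega}.$$
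The absolute values of its coefficients sum to $\Omega$. So there is an odd signed measure $\nu=\nu_+-\nu_-$, with both parts of mass $\Omega/2$, such that $\int \mathrm e^{\mathrm i\xi x}\nu(dx)=\mathrm iT(\xi)$.

Let $\varphi$ be the standard normal density. The function $g=\nu*\varphi+\varphi'$ has Fourier transform $\mathrm i(T(\xi)-\xi)\mathrm e^{-\xi^2/2}$, which vanishes on $[-\Omega,\Omega]$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|g\|_{L^1}\le C\big(\|\hat g\|_{L^2}+\|\hat g'\|_{L^2}\big)\le C\mathrm e^{-\Omega^2/4}.$$
Choose $\Omega=C\sqrt{\ln N}$ so that this is at most $1/N$, and set $\vartheta=M/(10\Omega\sqrt{2N})$.

For $t\in[0,1]$, draw a signal as follows. Put $\rho_j=(1-t)\vartheta$. Independently for $i\ne j$, let $\rho_i$ be $\operatorname{sign}u_i$ times the sum of the points of a Poisson process with intensity $\vartheta|u_i|\,(t\nu_++(1-t)\nu_-)$. The expected total number of points is at most $M/20$. By Markov's inequality, $\rho$ is $M$-sparse with probability at least $0.95$.

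Let $p_t$ be the density of $b$, and put $\tilde a_i=\operatorname{sign}(u_i)a_i$. Its characteristic function satisfies
$$\partial_t\hat p_t(\xi)=\hat p_t(\xi)\,\vartheta\sum_i|u_i|\,\mathrm i\big(T(\langle\tilde a_i,\xi\rangle)-\langle\tilde a_i,\xi\rangle\big).$$
The $i$-th term is $\vartheta|u_i|$ times the transform of a convolution. One factor is the law of $\mathcal A\rho$. The other is the product of $g$ along $\tilde a_i$ with the standard normal density on $\tilde a_i^\perp$. Hence $\|\partial_tp_t\|_{L^1}\le\vartheta\|u\|_1\|g\|_{L^1}\le0.1$, and $p_0$ and $p_1$ are within total variation distance $0.05$.

A safe method selects $j$ with probability at most $0.15$ under $p_1$, and so at most $0.2$ under $p_0$. Since $0.2/0.95<1/4$, it misses $j$ for some $M$-sparse $\rho$ with $\rho_j=\vartheta$. Only $\sigma=1$ was used.

The same argument applies to the rule that selects $j$ when $|\hat\rho_j|\ge\vartheta/2$. It shows that no estimator has $\ell_\infty$ error below $\vartheta/2$ with probability $0.9$ for all $M$-sparse signals. $\square$

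**Proof of Theorem 4(ii):** Put $\beta=\min\big(\mu/4,\,1/(10\sqrt{c_1M})\big)$. Let $a_1$ be the first coordinate vector. For $i\ge2$, let $a_i=\tilde a_i/\|\tilde a_i\|$, where $\tilde a_i=(\beta,g_i)$ and the $g_i\sim\mathcal N(0,I_{N-1}/N)$ are independent.

The assumption $\sqrt N\le M\le cN/\ln K$, with $c$ small, makes $N$ large. With probability at least $0.9$, every $c_1M$ of the $g_i$ have singular values in $[0.9,1.1]$, and $|\langle g_i,g_k\rangle|\le3\sqrt{\ln K/N}$ for $i\ne k$. On this event the coherence is at most $\mu$. The entries $\beta$ change a submatrix with $c_1M$ columns by at most $0.1$ in norm, and $\|\tilde a_i\|\le1.2$. So (3) holds as well.

Let $\varepsilon^2=(\ln K)/6$ and $s^2=1+M\varepsilon^2/N$. We compare two laws for the data.

- Under the first, $b=\varepsilon\sum_{i\in S}\tilde a_i+\mathcal N(0,I)$, where $S$ is a uniformly random $M$-subset of $\{2,\dots,K\}$.
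- Under the second, $b=\varepsilon M\beta\,a_1+\mathcal N(0,s^2I)$.

In both cases the first coordinate is independent of the rest. It is Gaussian with the same mean, and its two laws are within total variation distance $s^2-1\le0.05$.

For the other coordinates, let $p_S$ be their density under the first law given $S$, and let $q$ be their density under the second. For two sets $S,S'$, put $v=\varepsilon^2|S\cap S'|/N$. Integrating first over the unshared $g_i$, and then over the shared ones, gives
$$\mathbb E_g\int\frac{p_Sp_{S'}}q=\Big(1-\frac v{s^2}\Big)^{-(N-1)}\le(1+v)^N\le \mathrm e^{\varepsilon^2|S\cap S'|},$$
where we used $s^2-v\ge1$. For independent $S,S'$, comparison of the hypergeometric and binomial laws gives
$$\mathbb E\,\mathrm e^{\varepsilon^2|S\cap S'|}\le\exp\Big(\frac{M^2\mathrm e^{\varepsilon^2}}{K-1}\Big)\le\exp(2K^{-1/6}).$$
Thus the expected $\chi^2$-divergence between the mixture and $q$ is at most $\exp(2K^{-1/6})-1$. Some realization of the $g_i$ has all the properties above and divergence at most $0.01$. For this matrix, the two laws of $b$ are within total variation distance $0.1$.

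A safe method selects pixel $1$ with probability at most $0.1$ under the first law, and so at most $0.2$ under the second. There the ratio of amplitude to noise level is
$$\varepsilon M\beta/s\ge c\sqrt{\ln K}\,\min(M\mu,\sqrt M).$$
Since $M\ge\sqrt N\ge\ln K$, this is at least $c\theta$. $\square$

## References

[1] M. Moscoso, A. Novikov, G. Papanicolaou, C. Tsogka. The Noise Collector for sparse recovery in high dimensions. arXiv:1908.04412 (2019); journal version in PNAS 117 (2020), 11226–11232.

[2] P. Zhao, B. Yu. On model selection consistency of Lasso. J. Mach. Learn. Res. 7 (2006).

[3] M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory 55 (2009).

[4] H. Zou. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101 (2006).

[5] K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. arXiv:0801.4610.

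[6] P. Tardivel, M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded Basis Pursuit Denoising. arXiv:1812.05723.

[7] P.-L. Loh, M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. Ann. Statist. 45 (2017).

[8] P. Descloux, S. Sardy. Model selection with Lasso-Zero: adding straw to the haystack to better find needles. arXiv:1805.05133.

[9] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. Biometrika 98 (2011).

[10] X. Xing, Z. Zhao, J. S. Liu. Controlling false discovery rate using Gaussian mirrors. arXiv:1911.09761.

[11] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18 (1995).

[12] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568 (2026).

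[13] T. T. Cai, J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Ann. Statist. 38 (2010).

[14] T. T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45 (2017).

[15] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electron. J. Stat. 4 (2010).

[16] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[17] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Adv. Math. 200 (2006).

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
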